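\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the small risk aversion expansion\\ for market making in a Markov renewal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fodra and Pham expanded the value function of a market maker to first order in her risk aversion $\eta$, in a Markov renewal model with bounded continuous intensities. We obtain their expansion without dynamic programming. The final wealth, the squared inventory and a bound on the error are written as sums over executions, and each term is conditioned on its execution time. This gives the coefficients together with an explicit bound on the remainder. The remainder is $o(\eta)$ from every initial state if and only if a risk-neutral agent spends no time indifferent about posting an order that can be executed. This condition is missing from the original statement, which is false without it. Under the condition we prove the whole theorem, including the description of the coefficients as unique viscosity solutions. When the condition fails, the same estimate identifies the correct first-order term.
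\end{abstract}

\noindent{\bf Keywords:} Market making, Markov renewal process, small risk aversion, compensation formula, regret, viscosity solution.

\section{Introduction}

Two lines of work bear on the effect of a small inventory penalty on a market maker. (i) {\it Perturbation of the Bellman equation}: one solves the Hamilton--Jacobi--Bellman (HJB) equation without the penalty and linearizes around that solution. Fodra and Labadie \cite{FL} do this for real-valued quotes, and Fodra and Pham \cite{FP} for binary limit orders and a Markov renewal price. Barzykin et al.\ \cite{BBGL} use a formal expansion of the same kind for informational risk. (ii) {\it Comparison of strategies}: one measures what an arbitrary strategy loses against the unperturbed optimum, and asks whether the perturbation can repay the loss. Danskin's envelope theorem \cite{Dan}, the performance difference identity of Kakade and Langford \cite{KL}, and stability estimates for bang-bang controls, see e.g.\ \cite[Proposition 3.2]{QW}, all belong here.

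Our aim is to prove the main result of Fodra and Pham, \cite[Theorem 5.3]{FP}, by the second method. The only earlier proof we know is theirs. It characterizes the value function by an HJB equation in six variables, using the general theory of viscosity solutions. It then solves the risk-neutral case by an ansatz, derives a reduced nonlinear equation, linearizes it, solves the result by another ansatz, and studies a last equation for the error.

These steps can be avoided, because the agent does not affect the market and her portfolio is therefore affine in her strategy. We use a single computation: sum over executions, condition each term on its execution time, and replace the sum by its compensator. Applied to the wealth, it solves the risk-neutral problem. Applied to the squared inventory, it gives the two coefficients. Applied to the difference of two inventories, it bounds the remainder. No differential equation enters the proof of the expansion. The linear equations that are part of the statement are checked afterwards, by integration along straight lines. No result of \cite{FP} and no comparison theorem is assumed.

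The statement needs one correction. It asserts that the remainder is $o(\eta)$ for all bounded continuous intensities, and this already fails for some constant ones (Example \ref{ex}). The cause is a tie, that is, a state in which posting an order and not posting it have the same expected gain. We prove the theorem under a condition (H) saying that ties take up no time, and we show that its conclusion implies (H). The proof thus covers every model for which the original statement is true.

The model and the form of the expansion are due to Fodra and Pham. The variational formula \eqref{var}, and the reading of the leading term as a second moment, also occur within their proofs, where they are deduced from uniqueness for the equations. We derive both directly. The ideas of writing regret as an accumulated gap and of weighing it against the perturbation come from the second line of work above.

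Section 2 describes the market, and Section 3 the agent's problem. Section 4 contains the proof and the discussion of ties, and Section 5 concludes. The linear equations are treated in the Appendix.

\subsubsection*{Notation}

The horizon $T$ is fixed and $t$ is the initial time. The symbol $\sum_\tau$ denotes a sum over the arrival times of market orders in $(t,T]$, and $\Delta Y_\tau:=Y_\tau-Y_{\tau-}$. The symbol $\sum_\nu$ denotes a sum over $\nu=\pm1$. Inside $\E\int_t^T\cdots\,du$, functions of $(t,s)$ are evaluated at $(u,S_u)$. A {\it diagonal} is a line $\{s-t=c\}$ in $[0,T]\times\R_+$. A Borel set is {\it thin} if it meets every diagonal in a set of length zero.

\section{Stock price and market order flow}

We give the model of \cite{FP} in terms of its intensities. The state consists of the mid-price $P$, the direction $I\in\{-1,1\}$ of its last jump, and the time $S$ elapsed since that jump. It starts from $(p,i,s)$ at time $t$, and the spread is $2\delta>0$. Between market orders, $P$ and $I$ are constant and $S$ grows at unit speed. Each market order has a side $\nu=\pm1$ and a quantity $k\in\{0,\dots,L\}$ available to the agent. It hits the ask if $\nu I_{\tau-}=1$ and the bid otherwise. There are two types.
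\begin{enumerate}
\item {\it Big orders} on side $\nu$ have intensity $h_\nu(S_{u-})$ and quantity $k=L$. They move the state to
\[
I_\tau=\nu I_{\tau-},\qquad P_\tau=P_{\tau-}+2\delta I_\tau,\qquad S_\tau=0 .
\]
\item {\it Small orders} on side $\nu$ with quantity $k$ have intensity $\lambda_\nu(S_{u-})\vartheta_\nu(k)$, where $\vartheta_\nu$ is a probability on $\{0,\dots,L\}$ with first two moments $\vartheta^1_\nu,\vartheta^2_\nu$. They leave the state unchanged.
\end{enumerate}
Throughout, $h_\pm$ and $\lambda_\pm$ are nonnegative, bounded and continuous, and $\Lambda$ bounds the sum of the four. We put
\[
\mu:=h_+-h_-,\qquad \sigma^2:=h_++h_-,\qquad b_\nu:=h_\nu L+\lambda_\nu\vartheta^1_\nu .
\]
Thus $b_\nu$ is the mean quantity available per unit time on side $\nu$.

Let $(\F_u)$ be the filtration of the order flow, and $N_u$ the number of orders in $(t,u]$. The variable $N_T$ is dominated by a Poisson variable. For given initial data, every sum below is absolutely bounded by a polynomial in $N_T$, so expectations and conditional expectations may be taken term by term. We use the Markov property at order times and the {\it compensation formula} \cite[Chapter VIII]{Bre}: if the mark $m=(\text{type},\nu,k)$ has intensity $\kappa_m(S_{u-})$, and the processes $H(m)$ are predictable and bounded by a polynomial in $N_T$, then
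\[
\E\sum_\tau H_\tau(m_\tau)=\E\int_t^T\sum_m H_u(m)\,\kappa_m(S_u)\,du .
\]

\subsubsection*{The conditional mean of the price}

For a bounded Borel function $f$ on $[0,T]\times\R_+$, define the bounded Borel functions
\[
U_0f(t,s):=\E\int_t^T f\,du,\qquad U_1f(t,s):=\E\int_t^T I_uf\,du,\qquad\text{where }(I_t,S_t)=(1,s).
\]
Reversing the initial direction reverses $I$ and does not change $S$. Hence, when $\tau$ is $t$ or an order time in $(t,T]$,
\begin{equation}\label{odd}
\E\Big[\int_\tau^T I_uf(u,S_u)\,du\,\Big|\,\F_\tau\Big]=I_\tau\,U_1f(\tau,S_\tau).
\end{equation}
The compensator of $P$ has density $2\delta I_u\mu(S_u)$, so that
\begin{equation}\label{theta}
\E[P_T-P_\tau\mid\F_\tau]=I_\tau\,\theta(\tau,S_\tau),\qquad \theta:=U_1(2\delta\mu).
\end{equation}

\section{The market making problem}

A strategy $\ell=(\ell^+,\ell^-)\in\A$ is a pair of predictable processes with values in $\{0,1\}$. The agent has a limit order of size $L$ on side $\nu$ when $\ell^\nu=1$, and she pays a fee $\eps\ge0$ per lot traded. Her cash $X$ and inventory $Y=Y^\ell$ start from $(x,y)\in\R\times\Z$. They change only at market orders, according to
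\begin{equation}\label{dyn}
\Delta X_\tau=k\,\ell^\nu_\tau\,(\nu I_{\tau-}P_{\tau-}+\delta-\eps),\qquad
\Delta Y_\tau=-k\,\ell^\nu_\tau\,\nu I_{\tau-},
\end{equation}
where $\nu$ and $k$ are the side and quantity of the order at $\tau$. For a risk aversion $\eta\ge0$, the value function and the cost of risk aversion are
\[
v^{(\eta)}:=\sup_{\ell\in\A}\E\big[X_T+Y_TP_T-\eta Y_T^2\big],\qquad \zeta^{(\eta)}:=v^{(0)}-v^{(\eta)} .
\]
We write $q:=iy$. The following lemma pairs each execution with the later motion of a process, which will be first the price and then the inventory itself.

\begin{Lemma}\label{fill}
Let $Z$ be an adapted process that moves only at order times, by bounded jumps. Suppose that $\E[Z_T-Z_\tau\mid\F_\tau]=I_\tau w(\tau,S_\tau)$ at these times, with $w$ bounded and Borel. Then, for every $\ell\in\A$,
\[
\E\sum_\tau\Delta Y_\tau\,(Z_T-Z_\tau)=-\E\int_t^T\sum_\nu\ell^\nu_u\,B_\nu w\,du,
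\]
where $B_\nu w(t,s):=h_\nu(s)L\,w(t,0)+\nu\lambda_\nu(s)\vartheta^1_\nu\,w(t,s)$.
\end{Lemma}

\begin{proof}
Given $\F_\tau$, the term at $\tau$ has mean $-k\ell^\nu_\tau\,\nu I_{\tau-}I_\tau\,w(\tau,S_\tau)$. This equals $-L\ell^\nu_\tau w(\tau,0)$ for a big order and $-\nu k\ell^\nu_\tau w(\tau,S_{\tau-})$ for a small one. Apply the compensation formula.
\end{proof}

\section{Value function: a comparison of strategies}

\subsection{The no risk aversion case}

Define the gain rate on side $\nu$, and the rule that posts when this rate is positive:
\[
G_\nu:=\lambda_\nu\vartheta^1_\nu(\delta-\eps)-h_\nu L(\delta+\eps)-B_\nu\theta,\qquad
\hat\ell_\nu:=\ind_{\{G_\nu>0\}} .
\]
Let $\hat\ell\in\A$ be the strategy $\hat\ell^\nu_u:=\hat\ell_\nu(u,S_{u-})$, and $\hat Y$ its inventory. The {\it regret} of $\ell\in\A$ is
\[
D(\ell):=\E\int_t^T\sum_\nu|G_\nu|\,|\ell^\nu_u-\hat\ell^\nu_u|\,du .
\]

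\begin{Theorem}\label{neutral}
The strategy $\hat\ell$ is optimal for $\eta=0$, and
\[
v^{(0)}=x+yp+q\theta(t,s)+\E\int_t^T\sum_\nu\max(G_\nu,0)\,du .
\]
For every $\eta\ge0$, the function $\zeta^{(\eta)}$ depends only on $(t,s,q)$, and
\begin{equation}\label{var}
\zeta^{(\eta)}=\inf_{\ell\in\A}\big\{D(\ell)+\eta\,\E[(Y^\ell_T)^2]\big\}.
\end{equation}
\end{Theorem}

\begin{proof}
On every path,
\[
X_T+Y_TP_T=x+yP_T+\sum_\tau(\Delta X_\tau+P_\tau\Delta Y_\tau)+\sum_\tau\Delta Y_\tau\,(P_T-P_\tau).
\]
By \eqref{dyn}, a small order contributes $k\ell^\nu_\tau(\delta-\eps)$ to the first sum, and a big order contributes $-L\ell^\nu_\tau(\delta+\eps)$. We compensate this sum, and apply \eqref{theta} and Lemma \ref{fill} to the other terms:
\[
\E[X_T+Y_TP_T]=x+yp+q\theta(t,s)+\E\int_t^T\sum_\nu\ell^\nu_u\,G_\nu\,du .
\]
For $l\in\{0,1\}$ we have $lG_\nu=\max(G_\nu,0)-|G_\nu|\,|l-\hat\ell_\nu|$. This proves the optimality of $\hat\ell$, the formula for $v^{(0)}$, and \eqref{var}. Finally, $iY_T=q-\sum_\tau k\ell^\nu_\tau\nu\,(iI_{\tau-})$, where $iI$ is the product of the sides of the past big orders. The law of the order flow depends only on $(t,s)$, so \eqref{var} depends only on $(t,s,q)$.
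\end{proof}

\subsection{The small risk aversion case}

The coefficients of the expansion are
\begin{align*}
\zeta_1&:=U_1f_1, & f_1&:=-\sum_\nu\nu\,b_\nu\,\hat\ell_\nu,\\
\zeta_0&:=U_0f_0, & f_0&:=\sum_\nu\big(h_\nu L^2+\lambda_\nu\vartheta^2_\nu-2B_\nu\zeta_1\big)\,\hat\ell_\nu .
\end{align*}
With $a_1:=\mu$ and $a_0:=\sigma^2$, we associate to them the operators
\[
\M_jw:=\partial_tw+\partial_sw+a_j(s)\,w(t,0)-\sigma^2(s)\,w(t,s),\qquad j=0,1 .
\]
Since $f_j$ may be discontinuous, viscosity solutions of $-\M_jw=f_j$ are understood in the usual sense of semicontinuous envelopes, recalled in the Appendix. The condition on ties is:
\[
\text{\bf (H)}\qquad\text{for $\nu=\pm1$, the set $\{(t,s):G_\nu(t,s)=0,\ b_\nu(s)>0\}$ is thin.}
\]
It holds, for instance, if each $G_\nu$ has at most countably many zeros on each diagonal.

The next result is \cite[Theorem 5.3]{FP}, with the role of (H) made explicit and with a bound on the remainder added.\footnote{The integral formula for $\zeta_0$ in \cite{FP} repeats the sum over $\nu$ and has $\zeta_1(t,0)$ for $\zeta_1(u,0)$. We use the form that agrees with the equation stated there.}

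\begin{Theorem}\label{main}
For $\eta>0$ and $(t,s,q)\in[0,T]\times\R_+\times\Z$, write
\[
\zeta^{(\eta)}(t,s,q)=\eta\big(q^2+2q\,\zeta_1(t,s)+\zeta_0(t,s)\big)-R^{(\eta)}(t,s,q).
\]
\begin{enumerate}
\item We have $\zeta_1(t,s)=\E[\hat Y_T\mid\hat Y_t=0,I_t=1,S_t=s]$. Under {\rm(H)}, $\zeta_1$ is the unique bounded continuous viscosity solution of $-\M_1w=f_1$, $w(T,\cdot)=0$.
\item Under {\rm(H)}, $\zeta_0(t,s)=\E\int_t^Tf_0(u,S_u)\,du$ is the unique bounded continuous viscosity solution of $-\M_0w=f_0$, $w(T,\cdot)=0$.
\item With $W_u:=2|q|+2L(N_{u-}+1+\Lambda T)$,
\begin{equation}\label{bound}
0\le R^{(\eta)}(t,s,q)\le\E\int_t^T\sum_\nu\max\big(\eta W_ub_\nu-|G_\nu|,\,0\big)\,du .
\end{equation}
Under {\rm(H)}, $R^{(\eta)}(t,s,q)/\eta\to0$ as $\eta\downarrow0$, for every $(t,s,q)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\underline{\it Step 1: the coefficients.} By \eqref{dyn}, the compensator of $\hat Y$ has density $I_uf_1(u,S_u)$. So \eqref{odd} gives $\E[\hat Y_T-\hat Y_\tau\mid\F_\tau]=I_\tau\zeta_1(\tau,S_\tau)$. At $\tau=t$ this reads $\E[\hat Y_T-y]=i\zeta_1(t,s)$, which proves the formula in item 1. Next,
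\[
(\hat Y_T-y)^2=\sum_\tau(\Delta\hat Y_\tau)^2+2\sum_\tau\Delta\hat Y_\tau\,(\hat Y_T-\hat Y_\tau).
\]
Compensating the first sum and applying Lemma \ref{fill} to the second, we find that the mean of this square is $U_0f_0=\zeta_0$. Therefore $\E[\hat Y_T^2]=q^2+2q\zeta_1+\zeta_0$.

\smallskip
\underline{\it Step 2: the remainder.} By Step 1 and \eqref{var},
\begin{equation}\label{rem}
R^{(\eta)}=\sup_{\ell\in\A}\big\{\eta\,\E\big[\hat Y_T^2-(Y^\ell_T)^2\big]-D(\ell)\big\}.
\end{equation}
The choice $\ell=\hat\ell$ shows that $R^{(\eta)}\ge0$. For any $\ell,\bar\ell\in\A$, factoring the difference of squares gives
\[
(Y^{\bar\ell}_T)^2-(Y^\ell_T)^2\le\sum_\tau(2|q|+2LN_T)\,k\,|\ell^\nu_\tau-\bar\ell^\nu_\tau| .
\]
Since $\E[N_T\mid\F_\tau]\le N_{\tau-}+1+\Lambda T$ and $W$ is predictable, conditioning and compensating yield
\begin{equation}\label{lip}
\E\big[(Y^{\bar\ell}_T)^2-(Y^\ell_T)^2\big]\le\E\int_t^T\sum_\nu W_ub_\nu\,|\ell^\nu_u-\bar\ell^\nu_u|\,du .
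\end{equation}
Take $\bar\ell=\hat\ell$. The expression in braces in \eqref{rem} is then at most
\[
\E\int_t^T\sum_\nu\big(\eta W_ub_\nu-|G_\nu|\big)\,|\ell^\nu_u-\hat\ell^\nu_u|\,du ,
\]
and \eqref{bound} follows. By dominated convergence, the right side of \eqref{bound}, divided by $\eta$, tends to $\E\int_t^T\sum_\nu W_ub_\nu\ind_{\{G_\nu=0\}}\,du$. Under (H) this is zero, because the path $(u,S_u)$ consists of finitely many diagonal segments.

\smallskip
\underline{\it Step 3: the equations.} Proposition \ref{linear} in the Appendix says that $U_jf$ is the unique bounded continuous viscosity solution of $-\M_jw=f$, $w(T,\cdot)=0$, whenever $f$ is bounded, Borel and continuous at each point outside a thin set. It applies to $f=2\delta\mu$, so $\theta$ and $G_\nu$ are continuous. Now let $c_\nu$ be bounded continuous functions that vanish where $b_\nu$ does. Then $\sum_\nu c_\nu\hat\ell_\nu$ is continuous at each point outside the two sets in (H). The function $f_1$ has this form, which gives item 1. In particular $\zeta_1$ is continuous, so $f_0$ has this form too (note that $\vartheta^2_\nu\le L\vartheta^1_\nu$). This gives item 2.
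\end{proof}

\subsubsection*{Financial interpretation}

By \eqref{rem}, $R^{(\eta)}$ is exactly what a risk-averse agent loses by keeping the risk-neutral strategy. Reversing one decision of that strategy costs her $|G_\nu|$ per unit time and saves at most $\eta W_ub_\nu$ in penalty. The bound \eqref{bound} grants her this saving whenever it exceeds the cost.

\begin{Remark}
A margin condition of the kind used in \cite{QW,HKU} turns \eqref{bound} into a rate. Suppose that, for some $C,\beta>0$, the set $\{|G_\nu|<rb_\nu\}$ meets each diagonal in length at most $Cr^\beta$, for all $r>0$ and both $\nu$. Each term of the integrand in \eqref{bound} is at most $\eta W_TL\Lambda$, and it vanishes unless $|G_\nu|<\eta W_Tb_\nu$. The path has at most $N_T+1$ segments. Hence $R^{(\eta)}\le C'\big(\eta(1+|q|)\big)^{1+\beta}$, uniformly in $(t,s)$.
\end{Remark}

\subsection{The case of ties}

We now show that (H) cannot be weakened, and find the first-order term without it. As Danskin's principle \cite{Dan} suggests, the agent uses ties to reduce her inventory at no cost.

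\begin{Proposition}\label{ties}
\begin{enumerate}
\item If $R^{(\eta)}(t,s,q)=o(\eta)$ for every $(t,s,q)$, then {\rm(H)} holds.
\item With or without {\rm(H)}, for every $(t,s,q)$,
\[
\lim_{\eta\downarrow0}\zeta^{(\eta)}/\eta=\Phi:=\inf\big\{\E[(Y^\ell_T)^2]:\ell\in\A,\ D(\ell)=0\big\}.
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
1. Suppose that (H) fails for a side $\nu$ along some diagonal. Start at the first point $(t,s)$ of this diagonal, with $i=1$. Let $\ell$ be obtained from $\hat\ell$ by also posting on side $\nu$ whenever $G_\nu(u,S_{u-})=0$ and $I_{u-}=1$. Then $D(\ell)=0$ and
\[
\E[\hat Y_T-Y^\ell_T]=\nu\gamma,\qquad \gamma:=\E\int_t^Tb_\nu\ind_{\{G_\nu=0,\,I_u=1\}}\,du .
\]
We have $\gamma>0$, because with probability at least $e^{-\Lambda T}$ no big order arrives. The increments of the two inventories do not depend on $q=y$. So \eqref{rem} gives $R^{(\eta)}/\eta\ge2q\nu\gamma+C$, with $C$ independent of $q$ and $\eta$. This lower bound is positive when $\nu q$ is large.

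2. By \eqref{var}, $\zeta^{(\eta)}\le\eta\Phi$. Given $\ell$, let $\bar\ell^\nu_u$ equal $\ell^\nu_u$ where $G_\nu(u,S_{u-})=0$, and $\hat\ell^\nu_u$ elsewhere. Then $D(\bar\ell)=0$, so $\Phi\le\E[(Y^{\bar\ell}_T)^2]$. Using \eqref{lip} as in Step 2, we obtain
\[
\Phi-\zeta^{(\eta)}/\eta\le\E\int_t^T\sum_\nu\max\big(W_ub_\nu-|G_\nu|/\eta,\,0\big)\ind_{\{G_\nu\ne0\}}\,du .
\]
The right side tends to zero by dominated convergence.
\end{proof}

\begin{Example}\label{ex}
Take $L=1$, $\vartheta_\pm(1)=1$, $\eps=0$, $h_\pm=1$ and $\lambda_\pm=1+\chi$, with $\chi\ge0$ bounded and continuous. In the parameters of \cite{FP}, this is $\alpha=\rho=0$ with exponential waiting times. Then $\theta=0$ and $G_\pm=\delta\chi$.

If $\chi=0$, every strategy has zero regret, $\hat\ell=0$ and $\zeta_0=\zeta_1=0$. An agent holding one lot can post at the ask until it is sold, which happens at rate $2$. Hence $R^{(\eta)}(t,s,1)\ge\eta(1-e^{-2(T-t)})$, which is not $o(\eta)$ for $t<T$. The step of the proof in \cite{FP} that fails here is the limit at the end of its Step 2, where an indicator need not tend to zero on $\{G_\nu=0\}$.

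Uniqueness can also fail without (H). Let $\chi$ vanish exactly on a nowhere dense compact set of positive measure. Then $\zeta_1=0$, and $f_0=2(2+\chi)\ind_{\{\chi>0\}}$ has the continuous upper envelope $f_0^*=2(2+\chi)$. By Proposition \ref{linear}, $U_0f_0^*$ is a bounded continuous viscosity solution for the source $f_0^*$, hence also for $f_0$. It differs from $\zeta_0$.
\end{Example}

\section{Conclusion}

The expansion follows from an exact formula for the regret of a strategy and from one estimate, \eqref{lip}, on the inventory risk that a change of strategy can remove. The coefficients $\zeta_1$ and $\zeta_0$ are the first two moments of the risk-neutral inventory started from $y=0$, $i=1$. They give the first-order cost of risk aversion at every initial state exactly when (H) holds. The argument relies on the order flow being independent of the agent's decisions, and does not address models with price impact.

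\appendix
\section{The linear equations}

Let $g$ be a bounded function on $[0,T]\times\R_+$, with upper and lower semicontinuous envelopes $g^*$ and $g_*$. Following Ishii \cite{Ish}, a continuous $w$ is a viscosity solution of $-\partial_tw-\partial_sw=g$ if, for every $C^1$ function $\varphi$,
\[
-\partial_t\varphi-\partial_s\varphi\le g^*\ \text{ at local maxima of }w-\varphi,\qquad
-\partial_t\varphi-\partial_s\varphi\ge g_*\ \text{ at local minima},
\]
the extrema being taken in $[0,T)\times\R_+$. The equation $-\M_jw=f$ is the case
\begin{equation}\label{g}
g(t,s)=f(t,s)+a_j(s)\,w(t,0)-\sigma^2(s)\,w(t,s).
\end{equation}
The arguments below are standard ones: characteristics, penalization and Gronwall's lemma. We write them out because the source is discontinuous.

\begin{Lemma}\label{transport}
Let $w$ be bounded and continuous. Let $g$ be bounded, Borel and continuous at each point outside a thin set. Then $w$ is a viscosity solution of $-\partial_tw-\partial_sw=g$ if and only if, for all $(t,s)$,
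\begin{equation}\label{char}
w(t,s)=w(T,s+T-t)+\int_t^Tg(u,s+u-t)\,du .
\end{equation}
\end{Lemma}

\begin{proof}
Assume \eqref{char}. At a local maximum $(t,s)$ of $w-\varphi$ we have, for small $r>0$,
\[
\varphi(t,s)-\varphi(t+r,s+r)\le\int_0^rg(t+u,s+u)\,du .
\]
Divide by $r$ and let $r\downarrow0$. Minima are treated in the same way.

Conversely, let $w$ be a viscosity solution. Fix $(t,s)$ with $t<T$, and put $c:=s-t$. Take a continuous $\psi$ on $[t,T]$ with $\psi(u)\ge g^*(u,u+c)$, and set $V(u,z):=w(u,z)+\int_t^u\psi$. Suppose that $V(t,s)>V(T,T+c)$. Then, for small $\kappa>0$, the point $T$ does not maximize $V(u,u+c)-\kappa/(u-t)$ on $(t,T]$. Let $(u_n,z_n)$ maximize
\[
V(u,z)-\frac{\kappa}{u-t}-n(z-u-c)^2\qquad\text{on }(t,T]\times\R_+ .
\]
As $V$ is bounded and continuous, a subsequence converges to a point $(\bar u,\bar u+c)$, where $\bar u$ maximizes the former function. Thus $t<\bar u<T$. The last penalty is constant along diagonals, so for large $n$ in the subsequence the viscosity inequality reads
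\[
\psi(u_n)+\kappa/(u_n-t)^2\le g^*(u_n,z_n).
\]
In the limit $\psi(\bar u)<g^*(\bar u,\bar u+c)$, a contradiction. Hence $w(t,s)\le w(T,T+c)+\int_t^T\psi$. Let $\psi$ decrease to the upper semicontinuous function $g^*(u,u+c)$, which equals $g(u,u+c)$ for almost every $u$. This gives one inequality in \eqref{char}, and the pair $(-w,-g)$ gives the other.
\end{proof}

\begin{Proposition}\label{linear}
Let $j\in\{0,1\}$, and let $f$ be bounded, Borel and continuous at each point outside a thin set. Then $U_jf$ is the unique bounded continuous viscosity solution of $-\M_jw=f$, $w(T,\cdot)=0$.
\end{Proposition}

\begin{proof}
Conditioning on the first big order shows that $w=U_jf$ satisfies
\[
w(t,s)=\int_t^Te^{-\int_s^{s+u-t}\sigma^2(r)\,dr}\,\big[f(u,s+u-t)+a_j(s+u-t)\,w(u,0)\big]\,du .
\]
Since $f$ is continuous at almost every point of each diagonal, $w$ is continuous by dominated convergence. Along each diagonal, the formula shows that $w$ is absolutely continuous with derivative $-g$, for $g$ as in \eqref{g}. So \eqref{char} holds, and $w$ is a viscosity solution.

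By Lemma \ref{transport}, any other bounded continuous solution $\tilde w$ satisfies \eqref{char} with its own $g$. The function $d(t):=\sup_s|w-\tilde w|(t,s)$ then obeys $d(t)\le2\Lambda\int_t^Td(u)\,du$, and Gronwall's lemma gives $d=0$.
\end{proof}

\begin{Remark}
In \cite[Theorem 5.2]{FP}, $\zeta^{(\eta)}$ is also characterized by the nonlinear equation $-\partial_tw-\partial_sw=\mathcal Hw$, $w(T,s,q)=\eta q^2$. Here $\mathcal Hw:=\sum_\nu\min_{l\in\{0,1\}}\mathcal H_\nu[l]w$, with
\begin{align*}
\mathcal H_\nu[l]w:={}&\max(G_\nu,0)-lG_\nu+h_\nu(s)\big[w(t,0,\nu q-Ll)-w(t,s,q)\big]\\
&+\lambda_\nu(s)\sum_k\vartheta_\nu(k)\big[w(t,s,q-\nu kl)-w(t,s,q)\big].
\end{align*}
We have not used this, but it can be recovered in the class of continuous functions with $|w|\le C(1+q^2)$. The map $\mathcal H$ is Lipschitz for the norm $\sup_{s,q}|w|/(1+q^2)$, uniformly in time. Picard iteration therefore gives exactly one $w$ in this class that has the given terminal value and satisfies \eqref{char} with $g=\mathcal Hw$. By Lemma \ref{transport}, applied for each $q$, it is the only viscosity solution in the class. It is $C^1$ along diagonals, so compensating the jumps of $w(u,S_u,I_uY^\ell_u)$ gives
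\[
D(\ell)+\eta\,\E[(Y^\ell_T)^2]-w(t,s,q)=\E\int_t^T\Big(\sum_\nu\mathcal H_\nu[\ell^\nu_u]w-\mathcal Hw\Big)(u,S_u,I_uY^\ell_u)\,du\ \ge\ 0 .
\]
Equality holds for the feedback strategy that attains the minima. By \eqref{var}, $w=\zeta^{(\eta)}$ and this feedback is optimal.
\end{Remark}

\begin{thebibliography}{9}\small

\bibitem{BBGL} A. Barzykin, P. Bergault, O. Gu\'eant and M. Lemmel. Optimal quoting under adverse selection and price reading. arXiv:2508.20225.

\bibitem{Bre} P. Br\'emaud. {\it Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{Dan} J. M. Danskin. The theory of max-min, with applications. {\it SIAM J. Appl. Math.}, 14:641--664, 1966.

\bibitem{FL} P. Fodra and M. Labadie. High-frequency market-making for multi-dimensional Markov processes. arXiv:1303.7177.

\bibitem{FP} P. Fodra and H. Pham. High frequency trading and asymptotics for small risk aversion in a Markov renewal model. arXiv:1310.1756. Statements and numbering refer to the version dated January 2015.

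\bibitem{HKU} Y. Hu, N. Kallus and M. Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.

\bibitem{Ish} H. Ishii. Hamilton--Jacobi equations with discontinuous Hamiltonians on arbitrary open sets. {\it Bull. Fac. Sci. Engrg. Chuo Univ.}, 28:33--77, 1985.

\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In {\it Proceedings of the 19th International Conference on Machine Learning}, 267--274, 2002.

\bibitem{QW} N. T. Qui and D. Wachsmuth. Stability for bang-bang control problems of partial differential equations. arXiv:1707.03698.

\end{thebibliography}

\end{document}
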